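# Centered inputs can make the optimal representation of a two-layer ReLU network pairwise conjunctive instead of abstract

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural populations often encode each task variable along an axis that does not depend on the other variables. Wang, Johnston and Fusi proved that this abstract geometry is optimal for two-layer ReLU networks trained with weight decay to report $d$ balanced binary variables. Their guarantee requires the constant mode of the input kernel to be stronger than the label modes. Here we determine how far this requirement can be weakened, and what replaces abstraction when it fails.

We consider $d\ge2$ and kernels whose leading modes include the labels, and in which the pairwise products of labels are equally strong and lead the non-constant even modes. We assume width at least $2d+6$ and small weight decay. If the constant mode is stronger than the pairwise modes, every global minimum is abstract. If it is weaker, every active neuron of every global minimum responds to a conjunction of exactly two labels, and the parallelism score is exactly $\frac12-\frac1{2^d-2}$. The second regime contains centered white inputs of variance above one, and inputs arbitrarily well aligned with the labels. In this regime, threshold nonlinearities behave like ReLU at large width, whereas odd nonlinearities remain abstract. The proof rests on a sharp inequality for truncated sums of random signs, which strengthens Szarek's optimal Khintchine inequality.

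## I. Introduction

Two kinds of neural code are often contrasted. In an abstract representation, changing one variable moves the population activity in the same direction in every context, which lets a linear readout generalize [1]. In a conjunctive representation, neurons respond to nonlinear combinations of variables, which raises the dimension of the code [2]. Simulations show that training on several tasks with shared latent variables tends to produce the first kind [3].

Wang, Johnston and Fusi [4] gave this observation a mathematical basis. They studied two-layer networks whose targets are the binary latent variables themselves. Let $c_0$ and $c_1$ be the eigenvalues of the input kernel on the constant vector and on the labels. For one sample per class, they assume $c_0>c_1$ and that all other eigenvalues lie in $(0,c_1]$. They then show that every global minimum of a sufficiently wide, weakly regularized ReLU network is abstract. They obtain the same geometry at large width for two families of nonlinearities.

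The condition $c_0>c_1$ looks technical, because the constant mode carries no information about the stimulus. However, centering the data removes this mode, apart from the contribution of the bias. The condition then fails if the inputs are large or the bias is absent.

Here we find all global minima for a family of kernels with $c_0\le c_1$. The threshold for abstraction turns out to be the eigenvalue $c_2$ of the pairwise products of labels. Below it, the network pairs up the labels and represents their conjunctions. It does so although the task is linear, contains no interactions, and is carried by the strongest input modes. Conjunctions of three or more labels never occur.

Section II introduces the model and reduces optimality to a single-neuron problem. Section III solves this problem for ReLU, and Section IV treats other nonlinearities. Section V discusses related work. The two longer proofs are in the Supplementary Information (SI).

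## II. The analytical framework

### A. Task, network and parallelism score

We use the model of [4]. There are $d\ge2$ labels $y=(y_1,\dots,y_d)\in\{\pm1\}^d$ and $n$ samples per class, so there are $P=n2^d$ samples. The loss is

$$\mathcal L=\|Y-W_2\phi(WX)\|_F^2+\lambda_1\|W\|_F^2+\lambda_2\|W_2\|_F^2,\qquad\lambda_1,\lambda_2>0.\tag{1}$$

The columns of $X$ and $Y$ are the inputs and labels. If the network has a bias, $X$ includes a row of ones, so the bias is penalized as in [4]. The input kernel is $K_X=X^TX$.

We index samples by $(y,l)$ with $1\le l\le n$, and treat vectors in $\mathbb R^P$ as functions of the sample. We write $\mathbb E$ for the sample average, $\langle g,h\rangle=\mathbb E[gh]$, $\|g\|^2=\mathbb Eg^2$ and $z_+=\max(z,0)$. Euclidean norms are written $|\cdot|$. Under $\mathbb E$, the labels are independent uniform signs.

Hidden neuron $m\le M$ has incoming weights $w_m$, outgoing weights $a_m\in\mathbb R^d$ and response $r_m=\phi(X^Tw_m)$. The output is $f=\sum_ma_mr_m$, and the representation kernel is $K=\sum_mr_mr_m^T$.

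Let $\Delta\mathbf r(k;\alpha)$ be the change in class-averaged population activity when $y_k$ goes from $-1$ to $+1$ and the other labels are fixed at $\alpha$. The parallelism score $PS$ is the cosine between $\Delta\mathbf r(k;\alpha)$ and $\Delta\mathbf r(k;\alpha')$, averaged over $k$ and over $\alpha\ne\alpha'$. A perfectly abstract representation has $PS=1$.

### B. The input geometry

Call a function even or odd according to its behavior under $(y,l)\mapsto(-y,l)$. Let $\Pi_{\rm even}$, $\Pi_{\rm odd}$ and $\Pi_0$ be the projections onto even, odd and constant functions.

**Assumption A.** There are numbers $c_1>0$ and $c_0,c_2\in[0,c_1]$ such that, for all $i\neq j$,

$$K_X\mathbf 1=c_0\mathbf 1,\qquad K_Xy_i=c_1y_i,\qquad K_X(y_iy_j)=c_2\,y_iy_j,$$

$$K_X\preceq c_0\Pi_0+c_1\Pi_{\rm odd}+c_2(\Pi_{\rm even}-\Pi_0).\tag{2}$$

For example, let $n=1$ and suppose that every product of $k$ distinct labels is an eigenvector with eigenvalue $c_k$. Then Assumption A holds whenever $c_0\le c_1$, $c_1>0$ and $c_1\ge c_2\ge\dots\ge c_d\ge0$. The kernel may be singular.

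### C. A single-neuron condition for optimality

We use a direct form of the convex duality for two-layer networks [4–6]. Suppose that $R>0$ is such that every neuron satisfies

$$\langle a\cdot y,\,r\rangle\le\sqrt{R/P}\;|a|\,|w|.\tag{3}$$

Put $\tau=\sqrt{\lambda_1\lambda_2/(PR)}$ and $\mathcal L_*=Pd(2\tau-\tau^2)$. Completing the square in Eq. (1) gives

$$\mathcal L=\mathcal L_*+P\,\mathbb E\,|f-(1-\tau)y|^2+\sum_mD_m,\tag{4}$$

$$D_m=\lambda_1|w_m|^2+\lambda_2|a_m|^2-2\tau P\,\langle a_m\cdot y,\,r_m\rangle .$$

By Eq. (3), $D_m\ge(\sqrt{\lambda_1}|w_m|-\sqrt{\lambda_2}|a_m|)^2$. Hence $\mathcal L\ge\mathcal L_*$ at every width. Equality holds exactly when the following two conditions are met:

1. Every neuron attains equality in Eq. (3) and has $\lambda_1|w_m|^2=\lambda_2|a_m|^2$.
2. The output is $f=(1-\tau)y$.

## III. A weak constant mode leads to pairwise conjunctions in ReLU networks

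### A. The two regimes

A *fractional matching* of the labels is a family $\mu_{ij}=\mu_{ji}\ge0$, $i\ne j$, with $\sum_{j\ne i}\mu_{ij}=1$ for every $i$. Let $e(\mu)$ be the number of pairs $i<j$ with $\mu_{ij}>0$. Define

$$R=\max\left\{\frac{c_0+c_1}4,\ \frac{c_0+2c_1+c_2}8\right\},\qquad b_*=\sqrt{\frac{\lambda_2R}{\lambda_1P}}-\frac{\lambda_2}P .\tag{5}$$

**Theorem 1.** Let $\phi$ be ReLU. Suppose that Assumption A holds and $\lambda_1\lambda_2<PR$.

**(a)** If $c_0>c_2$ and $M\ge2d$, every global minimum has $K(y,y')=b_*(d+y\cdot y')$ and $PS=1$.

**(b)** Let $c_0<c_2$. Let $M\ge2d$ if $d$ is even, and $M\ge2d+6$ if $d$ is odd. At every global minimum, each nonzero response is a multiple of the indicator of a set $\{y_i=p,\ y_j=q\}$, with $i\ne j$ and $p,q\in\{\pm1\}$. The kernels of the global minima are exactly

$$K_\mu(y,y')=b_*\sum_{i<j}\mu_{ij}(1+y_iy_i')(1+y_jy_j'),\tag{6}$$

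where $\mu$ ranges over the fractional matchings with $4e(\mu)\le M$. All of them have

$$PS=\frac12-\frac1{2^d-2}.\tag{7}$$

We first find the optimal neurons and then assemble them into networks.

### B. A truncated Khintchine inequality selects the optimal neurons

For a neuron with outgoing weights $a$, the function $Z=a\cdot y$ is a weighted sum of random signs. The ReLU lets the neuron choose the samples on which it responds to $Z$. When the constant mode is weak, a nonzero mean preactivation is expensive. The neuron must therefore maximize a variance over both $a$ and its active set.

**Theorem 2.** Let $Z=\sum_ia_iy_i$ with $|a|=1$. For every set of samples $A\subseteq\{Z>0\}$,

$$\operatorname{Var}(Z\,\mathbf 1_A)\le\frac38 .\tag{8}$$

Equality holds if and only if $Z=(\pm y_i\pm y_j)/\sqrt2$ for some $i\ne j$, and $A=\{Z>0\}$.

The proof is in SI §1. For $A=\{Z>0\}$, the variance equals $\frac12-\frac14(\mathbb E|Z|)^2$. In that case Eq. (8) is Szarek's sharp inequality $\mathbb E|Z|\ge1/\sqrt2$ [7].

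The freedom to choose $A$ matters. In the Gaussian limit the untruncated variance is about $0.341$, while $A=\{Z>0.65\}$ gives about $0.363$. Neurons that mix many labels thus come within about 3% of the bound.

**Lemma 1.** Suppose that Assumption A holds and $c_0\ne c_2$. Let $|w|=|a|=1$, $Z=a\cdot y$, $h=X^Tw$ and $0\le r\le h_+$. Then $\langle Z,r\rangle\le\sqrt{R/P}$. Equality holds if and only if

$$Z=\pm y_i\ \ (\text{when }c_0>c_2),\qquad Z=\frac{\pm y_i\pm y_j}{\sqrt2}\ \ (\text{when }c_0<c_2),$$

together with $w=XZ_+/|XZ_+|$ and $r=h_+$. In that case $r=2\sqrt{R/P}\,Z_+$.

*Proof.* Put $A=\{Z>0,\ h>0\}$ and $g=Z\mathbf 1_A$. Then

$$\langle Z,r\rangle\le\langle Z_+,h_+\rangle=\langle g,h\rangle=\frac{w\cdot Xg}P\le\sqrt{\frac{\langle g,K_Xg\rangle}P}.\tag{9}$$

The function $g$ and its reflection under $y\mapsto-y$ have disjoint supports. Its even and odd parts therefore each have squared norm $\frac12\mathbb Eg^2$. Equation (2) gives

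$$\langle g,K_Xg\rangle\le\frac{c_1+c_2}2\,\mathbb Eg^2+(c_0-c_2)(\mathbb Eg)^2.\tag{10}$$

Moreover, $\mathbb Eg^2\le\frac12$ and $0\le\mathbb Eg\le\frac12\mathbb E|Z|\le\frac12$.

If $c_0>c_2$, the right side of Eq. (10) is at most $(c_0+c_1)/4=R$. Equality requires $g=Z_+$ and $|Z|\equiv1$, so $Z=\pm y_i$.

If $c_0<c_2$, we rewrite the right side and apply Theorem 2:

$$\frac{c_1-c_2+2c_0}2\,\mathbb Eg^2+(c_2-c_0)\operatorname{Var}g\ \le\ \frac{c_1-c_2+2c_0}4+\frac38(c_2-c_0)=R.$$

Equality requires $g=Z_+$ and $Z=(py_i+qy_j)/\sqrt2$.

In both cases, equality in the last step of Eq. (9) forces $w=Xg/|Xg|$, and hence $h=K_XZ_+/\sqrt{PR}$. For a single label, $K_XZ_+=(c_0+c_1Z)/2$. For a pair, $Z_+=\frac{\sqrt2}4(1+py_i)(1+qy_j)$, so

$$K_XZ_+=\frac{\sqrt2}4\big[c_0+c_1(py_i+qy_j)+c_2\,pq\,y_iy_j\big].$$

The bracket equals $8R$ where $Z>0$. Elsewhere it equals $c_0-c_2$ or $c_0-2c_1+c_2$, both of which are negative. In either regime, $(K_XZ_+)_+=2RZ_+$.

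Thus $h_+=2\sqrt{R/P}\,Z_+$, and the first step of Eq. (9) is an equality exactly when $r=h_+$. Conversely, these choices give $\langle Z,r\rangle=\sqrt{R/P}$. ∎

### C. Optimal networks correspond to fractional matchings

*Proof of Theorem 1.* Lemma 1 establishes Eq. (3), and $\tau<1$ by assumption. A nonzero neuron satisfying condition 1 has $a_m$ along one of the directions in Lemma 1, and

$$r_m=\beta\,(a_m\cdot y)_+,\qquad\beta=2\sqrt{\frac{\lambda_2R}{\lambda_1P}}.$$

Such a neuron exists for every value of $|a_m|$. Note that $\beta(1-\tau)=2b_*$.

**(a)** Let $m_i^p$ be the sum of $|a_m|^2$ over the neurons tuned to $y_i=p$. Then $f_i=\frac\beta2\sum_pm_i^p(p+y_i)$. Condition 2 holds exactly when every $m_i^p$ equals $(1-\tau)/\beta$, which $2d$ neurons can achieve. The kernel is then $b_*\sum_i(1+y_iy_i')$, and $PS=1$.

**(b)** Let $m_{ij}^{pq}$ be the corresponding sum for the neurons tuned to $\{y_i=p,\ y_j=q\}$. Then

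$$f_i=\frac\beta4\sum_{j\ne i}\sum_{p,q}m_{ij}^{pq}\,(p+y_i)(1+qy_j).$$

Condition 2 requires the coefficients of $y_j$ and $y_iy_j$ in $f_i$ to vanish, as well as the coefficient of $y_iy_j$ in $f_j$. Hence

$$\sum_{p,q}pq\,m_{ij}^{pq}=\sum_{p,q}q\,m_{ij}^{pq}=\sum_{p,q}p\,m_{ij}^{pq}=0 .$$

The four masses of each pair therefore have a common value $m_{ij}$, and $f_i=\beta y_i\sum_jm_{ij}$. Condition 2 now says precisely that $\mu_{ij}=\beta m_{ij}/(1-\tau)$ is a fractional matching. The kernel is

$$2\beta^2\sum_{i<j}m_{ij}\,\mathbf 1[y_i=y_i',\ y_j=y_j']=K_\mu(y,y').$$

A given $\mu$ can be realized exactly when $M\ge4e(\mu)$. For even $d$, a perfect matching uses $2d$ neurons. For odd $d$, a triangle with weights $\frac12$ and a perfect matching of the other labels use $2d+6$ neurons. So $\mathcal L_*$ is attained, and the networks just described are all the global minima.

Finally, taking differences in $y_k$ and $y_k'$ in Eq. (6) gives

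$$\Delta\mathbf r(k;\alpha)\cdot\Delta\mathbf r(k;\alpha')=4b_*\Big(1+\sum_{j\ne k}\mu_{kj}\alpha_j\alpha_j'\Big).\tag{11}$$

Every coding vector has squared length $8b_*$. The average of $\alpha_j\alpha_j'$ over distinct contexts is $-1/(2^{d-1}-1)$, which yields Eq. (7). ∎

### D. Examples and geometry of the optimal solution

**Centered white inputs.** Let the data have mean zero and covariance $\gamma I$ in dimension $P-1$, and let the network have a bias. Then $c_0=P$, and all other eigenvalues equal $\gamma P$. For $\gamma<1$ and $n=1$, the optimum is abstract by [4]. For every $\gamma>1$, Theorem 1(b) applies. Rescaling the inputs is thus enough to change the optimal code, and the usual unit-variance normalization lies on the boundary. Without a bias, $c_0=0$ and Theorem 1(b) applies for every $\gamma>0$.

**Almost perfectly aligned inputs.** Let the input consist of the labels $y_i$ and the products $\epsilon y_iy_j$, with $0<\epsilon\le1$ and no bias. Then $c_0=0$, $c_1=P$ and $c_2=\epsilon^2P$. As $\epsilon\to0$, the input kernel converges to the label kernel, and the parallelism score of the input tends to one. The optimal hidden layer nevertheless obeys Eq. (7) for every $\epsilon$, provided $\lambda_1\lambda_2<P^2/4$. The same holds with a bias if the inputs are multiplied by a factor larger than $1/\epsilon$. Closeness of the input and label kernels therefore cannot by itself guarantee abstraction.

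**The conjunctive code.** For $d=2$, the four classes have orthogonal representations of equal length. They form a regular tetrahedron with $PS=0$, the geometry used in [4] to illustrate a non-abstract code.

In general, $K_\mu$ has rank $1+d+e(\mu)$. For $d\ge4$ it is not unique, because equally good networks can pair the labels differently. For a perfect matching, Eq. (11) shows that the coding direction of a label rotates by a right angle when its partner changes sign.

## IV. With a weak constant mode, the geometry depends on the nonlinearity

Reference [4] considers functions $\phi_+$ on $[0,\infty)$ that are continuous and nondecreasing, with $\phi_+(0)=0$. The ratio $\phi_+(z)/z$ is nonincreasing and has a finite positive limit at zero. By rescaling $W$ and $\lambda_1$, we take this limit to be one.

A *threshold* nonlinearity extends $\phi_+$ by zero to negative arguments. An *odd* nonlinearity, such as tanh, extends it antisymmetrically. Both families lead to abstraction in the regime of [4]. They separate in ours.

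**Theorem 3.** Suppose that Assumption A holds, $c_0<c_2$ and $\lambda_1\lambda_2<PR$. Choose any global minimum at each width $M$, and let $M\to\infty$.

**(a)** For a threshold nonlinearity, the distance from $K$ to the set of kernels $K_\mu$ tends to zero, and $PS\to\frac12-\frac1{2^d-2}$.

**(b)** For an odd nonlinearity, $K$ converges to a positive multiple of $Y^TY$, and $PS\to1$.

A threshold response lies between zero and the ReLU response, so Lemma 1 still applies to it. An odd nonlinearity can transmit a label in its linear range, without using the constant mode. SI §2 gives the proof.

## V. Discussion

Within Assumption A, the hypothesis $c_0>c_1$ of [4] can be lowered to $c_0>c_2$, and no further. Below this threshold, three conclusions of that theory fail together. The optimum is not abstract, its kernel is not unique for $d\ge4$, and its geometry depends on the nonlinearity. Nonlinear mixed selectivity in an optimized network therefore need not indicate that the task requires it.

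Earlier work obtained conjunctive ReLU neurons in four-stimulus, single-output tasks whose label direction is weak in the input. Jarvis et al. [8] compared the learning speeds of two candidate solutions, and Whittington and Dorrell [9] compared their costs. In our setting the labels are the strongest input modes, their number is arbitrary, and the comparison covers all networks.

Alleman, Lindsey and Fusi [10] found that tanh networks learn more abstract representations than ReLU networks. Yang, Saxe and Latham [11] analyzed the dynamics of abstraction for linear, erf and ReLU networks. These studies concern training trajectories. Theorem 3 gives a separation at the global minima.

Szarek's inequality has several other proofs [12–14] and a line of stability refinements [15–17]. These bound $\mathbb E|Z|$, which is the untruncated case of Theorem 2. Our proof borrows Haagerup's treatment of products of cosines [12] and the zero-bias identity of Goldstein and Reinert [18]. Tang and Tkocz [14] derive Szarek's inequality from a sharp comparison of first and third moments. Lemma 2 below is a shifted comparison of this type.

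Our results concern global minima and do not show that gradient descent finds them. They assume a penalized or absent bias. They also assume equal eigenvalues for all pairwise products. It remains open which pairings are selected when these eigenvalues differ.

## Supplementary Information

### §1. Proof of Theorem 2

All decimal coefficients in this section are exact.

#### 1.1. Two general bounds

For a function $Z$ on the samples, define

$$N(Z)=2\max_{0\le\theta\le1}\sqrt{\operatorname{Var}(\theta Z_+)}=2\max_{\mathbb Eh=0,\ \|h\|\le1}\langle Z_+,h_+\rangle ,$$

where $\theta$ ranges over functions. The second form follows by writing the standard deviation as a maximum over $h$ and optimizing $\theta$ first. It shows that $N$ is convex and positively homogeneous.

We prove that every nonzero sum of signs $Z=a\cdot y$ satisfies

$$N(Z)^2\le\tfrac32\,\mathbb EZ^2,\tag{S1}$$

with strict inequality unless $Z$ has exactly two nonzero coefficients, of equal modulus.

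This implies Eq. (8). For $Z=(\pm y_i\pm y_j)/\sqrt2$, the variance in Eq. (8) is $2\Pr(A)(1-\Pr(A))$ with $\Pr(A)\le\frac14$. This settles the equality case of Theorem 2.

For $s>0$, put $\psi_s(z)=z(z-s)_+$. If $0\le g\le Z_+$, then

$$\operatorname{Var}g\le\mathbb E(g-s/2)^2=\frac{s^2}4+\mathbb E[g(g-s)]\le\frac{s^2}4+\mathbb E\psi_s(Z).$$

Since $Z$ is symmetric,

$$N(Z)^2\le s^2+2\,\mathbb E\psi_s(|Z|).\tag{S2}$$

In particular, let $Z=y_1+V$, where $V$ is any weighted sum of the other signs, and put $v=|V|$. For $s\ge1$, averaging over $y_1$ gives

$$N(Z)^2\le s^2+\mathbb ET_s(v),\qquad T_s(v)=(v+1)(v+1-s)_++(v-1)(v-1-s)_+ .\tag{S3}$$

**Lemma 2.** Let $V=\sum_ia_iy_i$, $v=|V|$ and $\sigma^2=\mathbb EV^2$. For every $c\ge0$,

$$\mathbb E\big[(v-c)_+(v^2-cv-2\sigma^2)\big]\le0 .$$

*Proof.* We may assume $a_i\ge0$. The function $J(z)=\operatorname{sgn}(z)(|z|-c)_+^2$ has convex derivative $J'(z)=2(|z|-c)_+$. Put $V_i=V-a_iy_i$. The trapezoid bound for a convex function gives

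$$\mathbb E[a_iy_iJ(V)]=\frac{a_i}2\,\mathbb E\int_{-a_i}^{a_i}J'(V_i+u)\,du\le a_i^2\,\mathbb EJ'(V).$$

Summing over $i$ yields $\mathbb E[v(v-c)_+^2]\le2\sigma^2\,\mathbb E(v-c)_+$, which is the claim. ∎

To prove Eq. (S1), rescale and relabel so that $Z=y_1+V$ and no coefficient exceeds one in modulus. We distinguish three ranges of $\sigma^2=\mathbb EV^2$.

#### 1.2. A large coefficient: $\sigma^2\le5/2$

Equation (S3) with $s=1$ gives

$$N(Z)^2-\tfrac32(1+\sigma^2)\le\mathbb E\big[(v-1)(v-2)_+-\tfrac12(v-1)^2\big].$$

We claim that, for all $v\ge0$,

$$(v-1)(v-2)_+-\tfrac12(v-1)^2\le\tfrac9{70}\big(v-\tfrac43\big)_+\big(v^2-\tfrac43v-5\big),\tag{S4}$$

with equality only at $v=1$ and $v=3$.

- For $v\le\frac43$, the right side is zero and the claim is immediate.
- For $\frac43<v\le2$, the right side is at least $-\frac9{14}(v-\frac43)$. The left side is at most $-\frac23(v-\frac43)$, because $(v-1)^2\ge\frac43(v-\frac43)$.
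- For $v\ge2$, the right side minus the left side equals $(v-3)^2(9v-5)/70$.

Since $2\sigma^2\le5$, Lemma 2 shows that the right side of Eq. (S4) has nonpositive mean. This proves Eq. (S1) in this range. So far we have not used the bound on the coefficients of $V$.

Equality forces $V$ to take only odd integer values. Flipping one sign shows that each coefficient of $V$ is an integer, hence $0$ or $\pm1$. The number of nonzero coefficients is odd and at most $5/2$, so it equals one.

#### 1.3. The intermediate range: $5/2<\sigma^2\le9$

The function $\Phi(t)=N(y_1+tV/\sigma)$ is convex in $t$. We bound it at three points and interpolate. By §1.2,

$$\Phi(\sqrt{5/2})^2\le21/4.$$

For the other two points, we use the following inequalities on $v\ge0$:

$$T_{1.4}(v)\le1.365\,v^2+0.1\,(v-1.1)_+(v^2-1.1v-8),\tag{S5}$$

$$T_2(v)\le0.34+1.18\,v^2+0.07\,v(v^2-18).\tag{S6}$$

Equation (S5) is trivial for $v\le0.4$, where $T_{1.4}=0$. For each remaining interval, the table gives the right side minus the left side as a polynomial in $u$, the distance from the left endpoint. The last column follows from $u^3\ge2ku^2-k^2u$, which holds for $u\ge0$.

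| Eq. | Interval | Difference | $k$ | Lower bound |
|---|---|---|---|---|
| (S5) | $[0.4,1.1]$ | $0.2184-0.308u+0.365u^2$ | – | $0.2184-0.308u+0.365u^2$ |
| (S5) | $[1.1,2.4]$ | $0.18165-0.597u+0.475u^2+0.1u^3$ | $0.5$ | $0.18165-0.622u+0.575u^2$ |
| (S5) | $[2.4,\infty)$ | $0.428-0.255u-0.135u^2+0.1u^3$ | $1.5$ | $0.428-0.48u+0.165u^2$ |
| (S6) | $[0,1]$ | $0.34-1.26u+1.18u^2+0.07u^3$ | $0$ | $0.34-1.26u+1.18u^2$ |
| (S6) | $[1,3]$ | $0.33-0.69u+0.39u^2+0.07u^3$ | $1$ | $0.33-0.76u+0.53u^2$ |
| (S6) | $[3,\infty)$ | $1.07-0.29u-0.19u^2+0.07u^3$ | $2$ | $1.07-0.57u+0.09u^2$ |

Every quadratic in the last column has negative discriminant, which proves both inequalities.

Now apply Eq. (S3) and Lemma 2 to the sums $2V/\sigma$ and $3V/\sigma$, whose variances are $4$ and $9$. This gives

$$\Phi(2)^2\le1.96+1.365\cdot4=7.42,\qquad\Phi(3)^2\le4+0.34+1.18\cdot9=14.96 .$$

The desired bound $H(t)=\sqrt{\frac32(1+t^2)}$ is strictly convex. Its tangent line at $t_0$ is

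$$\ell(t)=\sqrt{\tfrac32}\,\frac{1+t_0t}{\sqrt{1+t_0^2}}.$$

For $t_0=\sqrt{5/2}$, we have $\ell(t_0)^2=21/4$ and $\ell(2)^2=\frac37(1+\sqrt{10})^2>7.424$. Convexity of $\Phi$ gives $\Phi\le\ell<H$ on $(\sqrt{5/2},2]$.

For $t_0=2.6$, we have $\ell(2)^2=57.66/7.76>7.43$ and $\ell(3)^2=116.16/7.76>14.969$. Hence $\Phi<\ell\le H$ on $[2,3]$.

Taking $t=\sigma$ proves Eq. (S1) strictly.

#### 1.4. Small coefficients: $\sigma^2>9$

Rescale so that $\mathbb EZ^2=2$. After discarding zero coefficients and changing signs, we have $0<a_i<1/\sqrt5$ for all $i$.

Set $s=0.9$ and $F(z)=\min(z^2,s|z|)=z^2-\psi_s(|z|)$. By Eq. (S2), $N(Z)^2\le4.81-2\,\mathbb EF(Z)$. It therefore suffices to prove

$$\mathbb EF(Z)>0.905 .$$

Let $G$ be a centered Gaussian variable of variance $2$. Gaussian integration by parts gives

$$\mathbb EF(G)=2\Pr(|G|\le s)=\frac4{\sqrt\pi}\int_0^{0.45}e^{-u^2}du\ge\frac4{\sqrt\pi}\Big(0.45-\frac{0.45^3}3\Big)>0.946 .$$

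We compare $Z$ with $G$ through their characteristic functions. We have

$$F(z)=2\int_0^s(|z|-t)_+\,dt-s(|z|-s)_+,\qquad(|z|-t)_+=\frac2\pi\int_0^\infty\frac{1-\cos\omega z}{\omega^2}\cos\omega t\,d\omega$$

for $t\ge0$. Put $\chi(\omega)=\prod_i\cos a_i\omega$ and $\kappa(x)=2\sin x/x-\cos x$. Then

$$\mathbb EF(G)-\mathbb EF(Z)=\frac{2s}\pi\int_0^\infty\big(\chi(\omega)-e^{-\omega^2}\big)\,\kappa(s\omega)\,\frac{d\omega}{\omega^2}.\tag{S7}$$

*Low frequencies.* If $\omega\le\pi/s$, then $a_i\omega<\pi/2$ for all $i$. Since $0\le\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we get $\chi(\omega)\le e^{-\omega^2}$. Also $\kappa\ge0$ on $[0,\pi]$, because $\sin x/x\ge\max(0,\cos x)$ there. This part of Eq. (S7) is nonpositive.

*High frequencies.* We have $|\kappa(x)|\le1.09$ for $x\ge\pi$. Indeed, on $[\pi,3\pi/2]$ the two terms of $\kappa$ have opposite signs and modulus at most one. Beyond $3\pi/2$, we have $|\kappa(x)|\le\sqrt{1+4/x^2}<1.09$.

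As in [12], the weighted arithmetic–geometric mean inequality gives

$$|\chi(\omega)|\le\sum_i\frac{a_i^2}2\,|\cos a_i\omega|^{2/a_i^2}\le\sum_i\frac{a_i^2}2\exp\!\Big[-\operatorname{dist}\big(\omega,\tfrac\pi{a_i}\mathbb Z\big)^2\Big].$$

Fix $a=a_i$, and consider the peak at $L=j\pi/a$ with $j\ge1$. For $|u|\le L/2$,

$$\tfrac12\big[(L+u)^{-2}+(L-u)^{-2}\big]\le L^{-2}+5u^2L^{-4},$$

because $(1+\eta)/(1-\eta)^2\le1+5\eta$ on $[0,\frac14]$. Therefore

$$\sum_{j\ge1}\int_{|u|\le\pi/(2a)}\frac{e^{-u^2}\,du}{(j\pi/a+u)^2}\le\sqrt\pi\sum_{j\ge1}\Big(\frac{a^2}{\pi^2j^2}+\frac{5a^4}{2\pi^4j^4}\Big)=\sqrt\pi\Big(\frac{a^2}6+\frac{a^4}{36}\Big)<0.0611 .$$

The peak at zero and the Gaussian term in Eq. (S7) together add at most $2\int_3^\infty e^{-\omega^2}\omega^{-2}d\omega<0.0001$. The weights $a_i^2/2$ sum to one, so

$$\mathbb EF(G)-\mathbb EF(Z)\le\frac{1.8}\pi\cdot1.09\cdot0.0612<0.039 .$$

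Hence $\mathbb EF(Z)>0.907$. This proves Eq. (S1) strictly in the last range, and completes the proof of Theorem 2. ∎

### §2. Proof of Theorem 3

Global minima exist at every width, because the loss is continuous and coercive.

**Threshold nonlinearities.** Here $0\le\phi(z)\le z_+$, so Lemma 1 and Eq. (4) give $\mathcal L\ge\mathcal L_*$.

Take an optimal ReLU network and replace each neuron by $k$ copies with weights $(w,a)/\sqrt k$. The penalty is unchanged. The output with activation $\phi$ converges to the ReLU output, because $\sqrt k\,\phi(z/\sqrt k)\to z_+$. So the minimum loss tends to $\mathcal L_*$ as $M\to\infty$.

Let $C$ be the compact set of triples $(w,a,r)$ with

$$|w|^2+|a|^2=1,\qquad0\le r\le(X^Tw)_+.$$

Represent a network by a measure $\rho$ on $C$, as follows. Each nonzero neuron contributes mass $t_m^2=|w_m|^2+|a_m|^2$ at the point $(w_m,a_m,r_m)/t_m$. The output, the kernel and $\sum_mD_m$ are then integrals of continuous functions against $\rho$.

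The penalty bounds the total mass. Every subsequence of the measures of our global minima therefore has a weakly convergent subsequence. By Eq. (4), its limit satisfies $f=(1-\tau)y$ and $\int D\,d\rho=0$.

By Lemma 1, $D$ vanishes at only finitely many points of $C$, each of which is an optimal ReLU neuron. The limit is thus a finite ReLU network satisfying conditions 1 and 2. By Section III C, its kernel is some $K_\mu$.

Finally, $PS$ is continuous near these kernels, since their coding vectors have squared length $8b_*>0$. This proves part (a).

**Odd nonlinearities.** For $0<z<z'$,

$$0\le\phi(z')-\phi(z)\le\frac{\phi(z)}z(z'-z)\le z'-z,$$

so $\phi$ is $1$-Lipschitz. With $h=X^Tw$, the response therefore satisfies $|r|\le|h|$ and $|\Pi_{\rm odd}r|\le|\Pi_{\rm odd}h|$ at every sample. We use these two closed, homogeneous constraints on $r$ to define $C$.

Let $|w|=|a|=1$ and $Z=a\cdot y$. Then

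$$\langle Z,r\rangle\le\|\Pi_{\rm odd}r\|\le\|\Pi_{\rm odd}h\|\le\sqrt{c_1/P}.\tag{S8}$$

The last step follows from $\langle g,h\rangle\le\sqrt{\langle g,K_Xg\rangle/P}$, applied to the unit function $g$ in the direction of $\Pi_{\rm odd}h$.

Suppose that equality holds throughout Eq. (S8). Since $K_X\preceq c_1I$, we get $K_Xg=c_1g$. Also $w$ is proportional to $Xg$, so $h$ is odd. Then $\|r\|\le\|h\|=\|\Pi_{\rm odd}r\|$, so $r$ is odd too. Equality in the first step now gives $r=\sqrt{c_1/P}\,Z$.

Equation (4) thus applies with $R$ replaced by $c_1$ and $\tau$ replaced by $\tau'=\sqrt{\lambda_1\lambda_2/(Pc_1)}<1$. Its lower bound is attained by $d$ linear neurons, one per label, with $w$ proportional to $Xy_i$. Splitting these neurons as above shows that the minimum loss for $\phi$ converges to the same bound.

Every limiting measure therefore has $r=\beta'a\cdot y$ on its support, where $\beta'=\sqrt{\lambda_2c_1/(\lambda_1P)}$. It also has $f=(1-\tau')y$. Hence $\beta'\int aa^Td\rho=(1-\tau')I$, and its kernel is $\beta'(1-\tau')\,y\cdot y'$. This kernel has $PS=1$, which proves part (b). ∎
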